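\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{Tr}

\title{Gaussian Processes Using Sums of Binary Tree Kernels:\\ Two Trees Are Easy, Three Are Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process (GP) with a binary tree kernel can be fit to $n$ points in log-linear time, however small the noise variance $\lambda$. We ask how many such kernels can be added together without losing this speed. For any two trees, we perform regression in nearly linear time. For three trees, we show that regression is as hard as solving general sparse linear systems. The reduction loses only logarithmic factors in conditioning, so lowering the exponent of $\lambda$ in the known $\tO(n/\sqrt{\lambda})$ run time would beat conjugate gradients on sparse matrices. We then classify all sums of kernels that test agreement on sets of coordinates. If the weights are part of the input, regression takes nearly linear time when no three sets are pairwise incomparable. If the weights are fixed and positive, it takes nearly linear time when at most two sets are maximal. All other cases are as hard as general sparse systems.
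\end{abstract}

\section{Introduction}

Adding two kernels is the usual way to tell a Gaussian process (GP) that a function has two kinds of structure. For fast GP methods this is a problem, because the inverse of a sum cannot be read off from the inverses of its terms.

The binary tree kernel of Cohen, Daulton, and Osborne \cite{cohen} is an example. It writes each point as a string of $q$ bits, in a chosen order, and lets the covariance of two points grow with the length of their common prefix. The kernel matrix is a sum of sparse rank one matrices with nested supports. After sorting, the nesting allows inversion in $O(nq)$ time at any noise variance $\lambda$.

Different bit orders capture different structure, and the strongest model in \cite{cohen} combines twenty of them. But two bit orders do not give nested supports, and that model mixes the predictions of separate GPs. Mixing can be much weaker than adding. We give a function on which every such ensemble has constant error, while a sum of two trees has error $O(n^{-1/2})$.

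So which sums of binary tree kernels allow regression in nearly linear time? The best general bound we know comes from accelerated coordinate descent \cite{leesidford}. For a fixed number of trees of logarithmic depth it is $\tO(n/\sqrt\lambda)$, which is $\tO(n^{3/2})$ at the value $\lambda=1/n$ used in \cite{cohen}.

We give two algorithms whose dependence on $\lambda$ is polylogarithmic. The first handles any two trees, by joining them into a resistor network. The second handles any number of trees, provided that every level lies within one of two levels that carry substantial weight. We then show that three trees are \emph{universal}: they can imitate any sparse linear system with condition number $\kappa$ at noise $\lambda=\kappa^{-2}$. This holds even if two of the three bit orders differ by a single swap of adjacent bits.

These results fit together. Let $\F$ be a family of sets of coordinates, and let $k=\sum_{S\in\F}w_Sk_S$, where $k_S$ tests whether two points agree on $S$. Theorem~\ref{thm:class} classifies every $\F$ as follows.

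\begin{center}
\begin{tabular}{lll}
\toprule
Weights & Nearly linear time & Universal\\
\midrule
part of the input & no three incomparable sets & three incomparable sets\\
fixed and positive & at most two maximal sets & at least three maximal sets\\
\bottomrule
\end{tabular}
\end{center}

For instance, $k_{\{1\}}+k_{\{2\}}+k_{\{3\}}$ is universal, but it becomes easy when $k_{\{1,2\}}$ is added.

There are some limitations. Our algorithms are randomized and approximate. They give predictive means to high accuracy, but variances and likelihoods cost an extra factor $\epsilon^{-2}$. Universality is a reduction, and does not give an unconditional lower bound on time. It also concerns small noise, since for constant $\lambda$ coordinate descent is already fast. We report no experiments.

\section{Preliminaries}

Let $\B=\{0,1\}$. We have training points $X\in(\B^q)^n$, labels $y\in\R^n$, and test points $X'\in(\B^q)^m$. The prior has mean zero and kernel $k$, and $K=K_{XX}$. The predictive mean and variance are
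\[
\mu_x=K_{xX}(K+\lambda I)^{-1}y,\qquad \sigma_x^2=k(x,x)-K_{xX}(K+\lambda I)^{-1}K_{Xx}+\lambda .
\]
The negative log likelihood (NLL) is $\frac12\bigl(y^\top(K+\lambda I)^{-1}y+\log|K+\lambda I|+n\log 2\pi\bigr)$. For any matrix $B$,
\begin{equation}\label{eq:ridge}
y^\top(BB^\top+\lambda I)^{-1}y=\min_\theta\ \|\theta\|^2+\lambda^{-1}\|B\theta-y\|^2 ,
\end{equation}
and if $K=BB^\top$, the minimizer has $B\theta=\mu_X$.

To \emph{apply} $M$ to accuracy $\epsilon$ is to return, given $v$, a vector within $\epsilon\|v\|$ of $Mv$. A \emph{kernel solve} applies $(K+\lambda I)^{-1}$. Since $\mu_X=y-\lambda(K+\lambda I)^{-1}y$, this is the same task as predicting at the training points.

We write $\|z\|_M^2=z^\top Mz$, and $M\approx_\gamma M'$ if $\gamma^{-1}M'\preceq M\preceq\gamma M'$. Unmarked norms are Euclidean or spectral. We count operations on real numbers, and algorithms may fail with probability $\delta$. The notation $\tO$ hides factors polylogarithmic in the input size and in $\|y\|$, $1/\lambda$, $1/\epsilon$, $1/\delta$, and the parameters $1/\tau$ and $\kappa$ below.

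We use three published algorithms and one standard iteration.

\begin{fact}[Laplacian Solver \cite{st}]\label{f:lap}
Let $L$ be symmetric, positive definite, and diagonally dominant, with $s$ nonzeros. Given $v$, we can find $z$ with $\|z-L^{-1}v\|_L\le\epsilon\|L^{-1}v\|_L$ in $\tO(s)$ time.
\end{fact}

\begin{fact}[Sparse Schur Complement {\cite[Theorem 2.2]{durfee}}]\label{f:schur}
Take the Laplacian of a connected weighted graph with $s$ edges, and let $C$ be its Schur complement onto a given set of vertices. In $\tO(s)$ time, we can find a graph Laplacian $\hat C\approx_2C$ with $\tO(s)$ edges.
\end{fact}

\begin{fact}[Coordinate Descent {\cite[Section 4]{leesidford}}]\label{f:cd}
If $G$ has $N$ rows, each with at most $r$ nonzeros, then $(I+GG^\top)^{-1}$ can be applied in $\tO\bigl(r\sqrt{N(N+\|G\|_F^2)}\bigr)$ time.
\end{fact}

The square root is the iteration count in \cite{leesidford}. An iteration costs $O(r)$ if we maintain the products of the stored vectors with $G^\top$. We can then also apply $(I+G^\top G)^{-1}=I-G^\top(I+GG^\top)^{-1}G$.

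\begin{fact}[Preconditioning]\label{f:rich}
Let $M$ have eigenvalues in $[1/\rho,\rho]$, with $\rho\ge2$, and let $H\approx_\gamma M^{-1}$. We can apply $M^{-1}$ to accuracy $\epsilon$ using $O(\gamma^2\log(\rho/\epsilon))$ applications of $M$ and $H$, each to accuracy $(\epsilon/\gamma\rho)^{O(1)}$.
\end{fact}

Indeed, the step $z\gets z+\gamma^{-1}H(v-Mz)$ shrinks $\|z-M^{-1}v\|_M$ by a factor $1-\gamma^{-2}$. So errors of size $\eta$ per step accumulate to at most $\gamma^2\eta$.

\section{Sums of binary tree kernels}

For nonempty $S\subseteq[q]$, let $x_S$ be the bits of $x$ in positions $S$. Let $k_S(x,x')=[\![x_S=x'_S]\!]$, with kernel matrix $K_S$.

\begin{definition}[Sum of Trees]
Let $\F$ be a family of nonempty subsets of $[q]$, with weights $w_S\ge0$ summing to $1$. The kernel $k=\sum_{S\in\F}w_Sk_S$ is a sum of $T$ trees if $\F$ is given as a union of $T$ chains under inclusion.
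\end{definition}

The prefixes of a bit order form a chain, and every chain consists of prefixes of some bit order. So $T=1$ gives exactly the kernels of \cite{cohen}. The \emph{width} of $\F$ is the largest number of pairwise incomparable sets in it. By Dilworth's theorem \cite{dilworth}, this is the least number of chains that cover $\F$.

We have $K=\Phi\Phi^\top$, where the row of $\Phi$ for $x$ has the entry $\sqrt{w_S}$ in column $(S,x_S)$ for each $S\in\F$. Inserting the points into $T$ tries builds $\Phi$ in $O(Tnq)$ time. Its rows have unit norm, so for $\lambda\le1$, Fact~\ref{f:cd} with $G=\Phi/\sqrt\lambda$ gives a kernel solve in
\begin{equation}\label{eq:base}
\tO\bigl(Tnq/\sqrt\lambda\bigr)
\end{equation}
time. This is the bound we want to improve. The rest of GP regression reduces to kernel solves by standard devices, as we verify in Appendix~\ref{app:gp}.

\begin{proposition}[Regression from Kernel Solves]\label{prop:gp}
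Suppose a kernel solve takes time $\mathcal T\ge T(n+m)q$ at every noise level $t\ge\lambda$. Then all predictive means can be found to within $\epsilon\|y\|$ in $\tO(\mathcal T)$ time. All predictive variances can be found to within a factor $1\pm\epsilon$, and the NLL to within $\epsilon\sqrt n$, in $\tO(\mathcal T/\epsilon^2)$ time.
\end{proposition}

The next result, proved in Appendix~\ref{app:ens}, shows why sums are worth the trouble. An \emph{ensemble} is a convex combination of the predictive means of single-tree GPs. Its size, bit orders, weights, noise levels, and mixing coefficients may all depend on the training data.

\begin{proposition}[Ensembles Cannot Replace Sums]\label{prop:ens}
For infinitely many $n$, there are an input distribution and a $\{0,1\}$-valued function with the following property. Given $n$ noiseless samples, every ensemble has mean squared error at least $1/72$. A fixed sum of two trees, with $\lambda=1/n$ and predictions clipped to $[0,1]$, has expected mean squared error at most $34/\sqrt n$.
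\end{proposition}

\section{Resistor network representation}

We first treat two trees. The idea is to negate the latent values on the second tree. An observation of a sum then becomes an observation of a difference, which contributes one edge to a graph Laplacian.

\begin{theorem}[Two Trees]\label{thm:two}
For a sum of two trees, with any bit orders and any nonnegative weights, a kernel solve takes $\tO(nq)$ time.
\end{theorem}

\begin{proof}
For $t=1,2$, let $S_{t,1}\subset S_{t,2}\subset\cdots$ be the sets with positive weight in chain $t$, each set being assigned to one chain. Create a ground vertex, and a vertex $(t,i,x_{S_{t,i}})$ for every $t$, $i$, and point $x$ under consideration. Join that vertex to $(t,i-1,x_{S_{t,i-1}})$, or to ground if $i=1$, by a single edge of resistance $w_{S_{t,i}}$. Let $L_0$ be the Laplacian of this tree, with the row and column of the ground removed.

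A unit current injected at $v$ follows the path from $v$ to ground. So $(L_0^{-1})_{uv}$ is the resistance shared by the paths from $u$ and from $v$ to ground. Let $\ell_t(x)$ be the last vertex of $x$ in chain $t$, or the ground if that chain is empty. Put $\Delta_x=e_{\ell_1(x)}-e_{\ell_2(x)}$, where $e_{\mathrm{ground}}=0$. Paths for different chains share no edges, so
\[
\Delta_x^\top L_0^{-1}\Delta_{x'}=k(x,x').
\]

Let $D$ have rows $\Delta_{X_j}^\top$, and let $L=L_0+\lambda^{-1}D^\top D$. This adds one \emph{data edge} of resistance $\lambda$ between $\ell_1(X_j)$ and $\ell_2(X_j)$ for each $j$. So $L$ is positive definite and diagonally dominant. Since $\lambda LL_0^{-1}D^\top=D^\top(K+\lambda I)$, we get
\begin{equation}\label{eq:volt}
\mu_x=\Delta_x^\top z,\qquad z=\lambda^{-1}L^{-1}D^\top y .
\end{equation}

When built on the training points, $L$ has $O(nq)$ nonzeros. Let $\tilde z$ be the approximation of $z$ from Fact~\ref{f:lap}. Because $D^\top D\preceq\lambda L$, we have $\|z\|_L\le\|y\|/\sqrt\lambda$ and
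\[
\|D\tilde z-\mu_X\|\le\sqrt\lambda\,\|\tilde z-z\|_L\le\epsilon\|y\| .
\]
Replace $\epsilon$ by $\epsilon\lambda$, and return $(y-D\tilde z)/\lambda$.
\end{proof}

By the Woodbury identity, $\sigma_x^2=\lambda+\Delta_x^\top L^{-1}\Delta_x$. So the predictive variance is the noise plus the effective resistance between the two leaves of $x$.

Our second algorithm allows any width. It integrates out two levels that contain all the others. The Laplacian that remains is dense, but its trace is bounded independently of $\lambda$. Coordinate descent is fast on a sparse approximation of it.

\begin{theorem}[Two Maximal Sets]\label{thm:max}
Let $k$ be a sum of $T$ trees. Suppose $S_1,S_2\in\F$ have weights at least $\tau>0$, and every set in $\F$ is contained in $S_1$ or in $S_2$. Then a kernel solve takes $\tO(Tnq/\sqrt\tau)$ time.
\end{theorem}

\begin{proof}
If $S_1=S_2$, split its weight between two copies and halve $\tau$. Let $\mathcal V$ be the set of pairs $(t,x_{S_t})$ with $t\in\{1,2\}$ and $x\in X$, so $|\mathcal V|\le2n$. Let $D$ have rows $(e_{(1,x_{S_1})}-e_{(2,x_{S_2})})^\top$ for $x\in X$. Let $W$ be diagonal, with entry $w_{S_t}$ at each vertex on side $t$.

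Assign every other $S\in\F$ to one side $t$ with $S\subseteq S_t$. Let $Z$ have rows indexed by $\mathcal V$. Row $(t,x_{S_t})$ has the entry $\sqrt{w_S}$ in column $(S,x_S)$ for every $S$ assigned to side $t$. Each row of $Z$ has norm at most $1$ and at most $Tq$ nonzeros. Each column is supported on one side, so
\[
K+\lambda I=K_0+DZZ^\top D^\top,\qquad K_0=DWD^\top+\lambda I .
\]
Theorem~\ref{thm:two} lets us apply $K_0^{-1}$. Put $C=D^\top K_0^{-1}D$ and $Q=I+Z^\top CZ$. By the Woodbury identity,
\begin{equation}\label{eq:wood}
(K+\lambda I)^{-1}=K_0^{-1}-K_0^{-1}DZ\,Q^{-1}Z^\top D^\top K_0^{-1} .
\end{equation}
We can apply $Q$, so it remains to precondition it.

The Woodbury identity also gives $(W^{-1}+\lambda^{-1}D^\top D)^{-1}=W-WCW$. Thus
\[
C=W^{-1}-W^{-1}(W^{-1}+\lambda^{-1}D^\top D)^{-1}W^{-1} .
\]
In particular $C\preceq W^{-1}$, so $\tr C\le2n/\tau$. Moreover, $C$ is the Schur complement onto the first block of
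\begin{equation}\label{eq:pendant}
\begin{pmatrix}W^{-1}&-W^{-1}\\-W^{-1}&W^{-1}+\lambda^{-1}D^\top D\end{pmatrix}.
\end{equation}
This is the Laplacian of a graph with at most $3n$ edges: the data edges, and one pendant edge at each vertex of $\mathcal V$. Using Fact~\ref{f:schur} on each connected component, we get
\[
\hat C=\sum_{uv}c_{uv}(e_u-e_v)(e_u-e_v)^\top\approx_2C
\]
with $\tO(n)$ terms. Here $\sum c_{uv}=\frac12\tr\hat C\le2n/\tau$.

Let $G$ have rows $\sqrt{c_{uv}}\,(e_u-e_v)^\top Z$. Then $I+G^\top G\approx_2Q$. There are $\tO(n)$ rows, each with at most $2Tq$ nonzeros, and $\|G\|_F^2\le4\sum c_{uv}\le8n/\tau$. By Fact~\ref{f:cd}, we can apply $(I+G^\top G)^{-1}$ in $\tO(Tnq/\sqrt\tau)$ time. The eigenvalues of $Q$ lie in $[1,1+2n/\tau]$, so Fact~\ref{f:rich} applies $Q^{-1}$ within the same bound. Finally, $\|K_0^{-1}\|\le1/\lambda$ and $\|DZ\|\le\sqrt n$, so inverse polynomial accuracy in each factor of \eqref{eq:wood} suffices.
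\end{proof}

Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[h]
\caption{Kernel solve when every level lies within $S_1$ or $S_2$.}\label{alg}
\begin{algorithmic}[1]
\Require $X$, $y$, $\lambda$, and $\F$, $w$, $\tau$ as in Theorem~\ref{thm:max}
\Ensure the output approximates $(K+\lambda I)^{-1}y$
\State Build $D$, $W$, $Z$ \Comment{$O(Tnq)$ time}
\State $\hat C\gets$ sparse Schur complement of \eqref{eq:pendant} \Comment{$\tO(n)$ time}
\State Build $G$ from $\hat C$ and $Z$ \Comment{$\tO(Tnq)$ time}
\State $v\gets Z^\top D^\top K_0^{-1}y$ \Comment{$\tO(Tnq)$ time}
\State $\theta\gets Q^{-1}v$, preconditioned by $(I+G^\top G)^{-1}$ \Comment{$\tO(Tnq/\sqrt\tau)$ time}
\State \Return $K_0^{-1}(y-DZ\theta)$ \Comment{$\tO(Tnq)$ time}
\end{algorithmic}
\end{algorithm}

The network also limits how much one label can matter. Three trees violate this limit, which shows unconditionally that they have no representation of the form \eqref{eq:volt}.

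\begin{proposition}[Influence of a Label]\label{prop:infl}
Write $\mu_x=\sum_j\phi_jy_j$. For one tree, $\phi_j\ge0$ and $\sum_j\phi_j\le1$. For two trees, $|\phi_j|\le1$. For three trees and any $\lambda\le1/64$, there is an example with $O(\log(1/\lambda))$ points in which some $\phi_j\ge1/(32\sqrt\lambda)$.
\end{proposition}

\begin{proof}
By \eqref{eq:volt}, $\phi_j=\lambda^{-1}\Delta_{X_j}^\top L^{-1}\Delta_x$. This is the current in data edge $j$ when a unit current is sent from $\ell_1(x)$ to $\ell_2(x)$. An electrical flow is acyclic, so it is a convex combination of simple paths, and $|\phi_j|\le1$. With one tree, $\ell_2(x)$ is the ground, and every data edge ends there. A simple path can then use a data edge only as its last edge. This proves the first two claims.

For the third, let points be triples of integers written in binary, and let $k=\frac13\sum_{a=1}^3[\![x_a=x'_a]\!]$. Choose $h\ge0$ with $\frac1{16}<2^h\sqrt\lambda\le\frac18$. Give $(0,0,1)$ the label $1$. For $t=1,2,4,\dots,2^{h-1}$, give $(t,0,t)$, $(0,t,t)$, and $(t,t,2t)$ the label $0$. The function $x_3-x_1-x_2$ fits these labels using feature coefficients of squared norm at most $6\cdot4^h$. So \eqref{eq:ridge} gives $\|\mu_X-y\|^2\le6\lambda4^h$.

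Every additive function $f$, including the predictive mean, satisfies
\[
f(0,0,2t)=2f(0,0,t)-f(t,0,t)-f(0,t,t)+f(t,t,2t).
\]
Iterating, at $x=(0,0,2^h)$ we have $\mu_x=c^\top\mu_X$, where $c^\top y=2^h$ and $\|c\|^2=4^h+3\sum_{i<h}4^i\le2\cdot4^h$. Hence $\mu_x\ge2^h-\sqrt{12\lambda}\,4^h\ge2^{h-1}$. This is the coefficient of the only nonzero label.
\end{proof}

\section{Universality of three trees}\label{sec:univ}

We now make three trees imitate an arbitrary sparse matrix, at all noise levels at once. Call $E$ an isometry if $E^\top E=I$.

\begin{definition}[Simulation]
For positive semidefinite $M$ and $M'$, we say $M'$ simulates $M$ with distortion $\gamma$, through an isometry $E$, if
\[
E^\top(M'+\lambda I)^{-1}E\approx_\gamma(M+\lambda I)^{-1}\quad\text{for all }\lambda>0 .
\]
\end{definition}

Simulations compose, and their distortions multiply. We build them with the following lemma.

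\begin{lemma}[Auxiliary Equations]\label{lem:aux}
Let $E$ be an isometry, and let $U,V,P$ have norms at most $g$, where $g\ge1$. If
\[
BU=EA,\qquad VB=AP,\qquad VE=I,
\]
then $BB^\top$ simulates $AA^\top$ through $E$ with distortion $g^2$.
\end{lemma}

\begin{proof}
Compare the minimum in \eqref{eq:ridge} for $(A,y)$ with that for $(B,Ey)$. Given $\theta$, the vector $z=U\theta$ has $\|z\|\le g\|\theta\|$ and $Bz-Ey=E(A\theta-y)$. Given $z$, the vector $\theta=Pz$ has $\|\theta\|\le g\|z\|$ and $A\theta-y=V(Bz-Ey)$. So each minimum is at most $g^2$ times the other.
\end{proof}

For a list of triples $u=(u_1,u_2,u_3)$ and for $a\in\{1,2,3\}$, let $K_a$ be the $0/1$ matrix recording which triples agree in both positions other than $a$.

\begin{theorem}[Three Partitions Simulate Any Matrix]\label{thm:sim}
Let $A$ have at most $s$ rows, $s$ columns, and $s$ nonzeros. Suppose its entries are integer multiples of $4^{-b}$, with $b\ge1$, and its absolute row and column sums are at most $1$. In $\tO(sb)$ time, we can construct $n=O(sb)$ triples in $[n]^3$ and an isometry $E$ with $O(s)$ nonzeros, such that $K_1+K_2+K_3$ simulates $AA^\top$ through $E$ with distortion $O(b^2)$.
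\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:aux} four times, passing from $A$ to $B_1$, $B_2$, $B_3$, and $B_4$. Recall that a matrix whose absolute row and column sums are $O(1)$ has norm $O(1)$.

\emph{Step 1: small integer coefficients.} Expanding in base $4$, write each $A_{ij}$ as a sum of at most $3b$ terms $\pm4^{-h}$ of the same sign, with $0\le h\le b$. The terms in a column satisfy $\sum4^{-h}\le1$. By Kraft's inequality, there is a rooted tree with at most four children per node that has one leaf at depth $h$ for each term $\pm4^{-h}$. Build it from the bottom by grouping the nodes at each depth into fours, with at most one incomplete group. It then has $O(b+\text{number of terms})$ nodes. Build such a tree for every column and every row. An empty row or column gets a single node.

Direct the column trees away from their roots and the row trees toward their roots, with weight $1/2$ on every edge. For each term, add an edge from its column leaf to its row leaf, with weight $\pm1$ according to its sign. Let $\Gamma_{vu}$ be the weight of the edge $u\to v$.

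The edges fall into groups: those leaving an internal column node, those entering an internal row node, and single edges between leaves. Different groups share no tail and no head, and each group is a block of $\Gamma$ with norm at most $1$. So $\|\Gamma\|\le1$. Paths have at most $2b+1$ edges, so $R=(I-\Gamma)^{-1}=\sum_{l\le2b+1}\Gamma^l$ has norm at most $2b+2$.

Let $J_{\rm in}$, $J_{\rm out}$, and $J$ be the coordinate inclusions of the column roots, the row roots, and all nodes except the column roots. Each term of $A_{ij}$ gives one path from root $j$ to root $i$, of weight $\pm2^{-h}2^{-h}$. So $J_{\rm out}^\top RJ_{\rm in}=A$. Set
\[
B_1=\begin{pmatrix}J_{\rm out}^\top\\2J^\top(I-\Gamma)\end{pmatrix},\quad
E=\begin{pmatrix}I\\0\end{pmatrix},\quad
U=RJ_{\rm in},\quad P=J_{\rm in}^\top,\quad
V=\begin{pmatrix}I&-\frac12J_{\rm out}^\top RJ\end{pmatrix}.
\]
Then $B_1U=EA$ and $VE=I$. Since $I-JJ^\top=J_{\rm in}J_{\rm in}^\top$ and $J_{\rm in}^\top\Gamma=0$,
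\[
VB_1=J_{\rm out}^\top R(I-JJ^\top)(I-\Gamma)=AJ_{\rm in}^\top(I-\Gamma)=AP .
\]
The distortion is $O(b^2)$. The matrix $B_1$ has $O(sb)$ rows, none of them zero. Its entries are integers, and its absolute row and column sums are at most $6$.

\emph{Step 2: three colors.} Write row $i$ of $B_1$ as a linear form $\sum_{l=1}^r\pm z_{j_l}$, with $1\le r\le6$ and repetitions allowed. In $B_2$, replace it by the $r$ rows
\[
\pm z_{j_l}+t_{i,l-1}-t_{i,l}\qquad(1\le l\le r),
\]
where $t_{i,0}=t_{i,r}=0$ and the other $t_{i,l}$ are new variables. Let $E$ send row $i$ to the last of these rows, and let $V$ add them up. Let $P$ discard the new variables, and let $U$ set them to the partial sums of the form. The three identities hold, and all four matrices have absolute row and column sums $O(1)$.

Give the $z_j$ color $0$. Give $t_{i,l}$ color $1$ if $l$ is odd and color $2$ if $l$ is even. Each row of $B_2$ has at most one variable of each color, with coefficient $\pm1$.

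\emph{Step 3: no signs.} Replace each variable $z_j$ of $B_2$ by two variables $z_j^+,z_j^-$ of the same color. In $B_3$, replace row $i$, say $\sum_{j\in\mathcal P}z_j-\sum_{j\in\mathcal N}z_j$, by the two rows
\[
\sum_{j\in\mathcal P}z_j^++\sum_{j\in\mathcal N}z_j^-+\pi_i,\qquad
\sum_{j\in\mathcal P}z_j^-+\sum_{j\in\mathcal N}z_j^++\pi_i .
\]
Here $\pi_i$ is a sum of new variables, one for each color in $\mathbb Z_4$ missing from row $i$. The identities hold with $Ey=(y,-y)/\sqrt2$, $Uz=(z,-z,0)/\sqrt2$, $V=E^\top$, and $P=U^\top$. Now $B_3$ is a $0/1$ matrix with column sums at most $6$. Its row $i$ contains exactly one variable $v_c(i)$ of each color $c\in\mathbb Z_4$.

\emph{Step 4: cycles.} For each row $i$ of $B_3$, each $c\in\mathbb Z_4$, and each $e\in\{0,1\}$, create the triple
\[
u(i,c,e)=\bigl(v_c(i),\ c+e \bmod 4,\ i\bigr).
\]
There are $n=O(sb)$ triples, and the values in each position can be relabeled to lie in $[n]$. Write $K_a=\Psi_a\Psi_a^\top$, where the columns of $\Psi_a$ are the indicators of the classes of agreeing triples.

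The classes of $K_2$ are the pairs $\{(i,c,0),(i,c,1)\}$. Those of $K_1$ are the pairs $\{(i,c,1),(i,c+1,0)\}$. So $\Psi=(\Psi_1\ \Psi_2)$ is the unsigned incidence matrix of disjoint $8$-cycles, one for each $i$. Let column $i$ of $E$ be the alternating vector $(-1)^e/\sqrt8$ on cycle $i$. The range of $\Psi$ is exactly the kernel of $E^\top$. Its pseudoinverse $\Psi^+$ has norm $O(1)$, since the cycles have fixed length.

A variable determines its color, so the classes of $K_3$ are indexed by pairs $(v,e)$, allowing empty classes. Each has at most $6$ elements, so $\|\Psi_3\|=O(1)$. Define $P_3$ by $(P_3\theta)_v=(\theta_{v,0}-\theta_{v,1})/\sqrt8$. Then $E^\top\Psi_3=B_3P_3$ and $P_3P_3^\top=I/4$. Set
\[
B_4=(\Psi\ \ \Psi_3),\qquad V=E^\top,\qquad P=(0\ \ P_3),\qquad
U=\begin{pmatrix}\Psi^+(EB_3-4\Psi_3P_3^\top)\\4P_3^\top\end{pmatrix}.
\]
We have $VB_4=B_3P$ and $VE=I$. The matrix $EB_3-4\Psi_3P_3^\top$ is annihilated by $E^\top$, so its columns lie in the range of $\Psi$. Hence $B_4U=EB_3$. All norms are $O(1)$, and $B_4B_4^\top=K_1+K_2+K_3$.

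The last three steps have constant distortion. The product of the four isometries has $16$ nonzeros per column.
\end{proof}

Any three sufficiently different sets of bits can realize these partitions.

\begin{lemma}[Encoding]\label{lem:enc}
Suppose $S_1,S_2,S_3\subseteq[q]$ have $|S_a\setminus S_c|\ge6\lceil\log_2n\rceil$ whenever $a\ne c$. Then triples in $[n]^3$ can be encoded as points of $\B^q$ so that $K_{S_a}=K_a$ for each $a$.
\end{lemma}

\begin{proof}
Greedily choose six disjoint blocks $I_{ac}\subseteq S_a\setminus S_c$, each of $\lceil\log_2n\rceil$ positions. Write $u_c$ in $I_{ac}$, and write zeros elsewhere. Then $x_{S_a}$ determines $u_c$ for both $c\neq a$. It does not depend on $u_a$, because the blocks holding $u_a$ lie outside $S_a$.
\end{proof}

Two of the three bit orders can in fact be almost equal. In Step 4, identify the colors with pairs of bits $c=(c_1,c_2)$. Create just four points per row, namely the strings $(i,c_1,c_2,v_c(i))$, and partition them by $(i,c_1)$, by $(i,c_2)$, and by $v$. The first two partitions form $4$-cycles, with alternating vectors $(-1)^{c_1+c_2}/2$. The same proof works with $P_3$ diagonal, its entry for a variable of color $c$ being $(-1)^{c_1+c_2}/2$. The first two partitions are levels of the bit orders $(i,c_1,c_2,v)$ and $(i,c_2,c_1,v)$, which differ by one adjacent swap.

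When the weights are fixed, we also need to remove unwanted terms of the kernel. We can do this by choosing the data.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $I_0$ be a set of positions where all points of $X$ are zero. Let $X^+$ be $X$ followed by a copy of $X$ with those bits set to one. The kernel matrix of $\sum_Sw_Sk_S$ on $X^+$ simulates $\sum_{S\cap I_0\ne\emptyset}w_SK_S$ with distortion $1$, through $Ey=(y,-y)/\sqrt2$.
\end{lemma}

\begin{proof}
On $X^+$, the matrix of $k_S$ is $\left(\begin{smallmatrix}K_S&0\\0&K_S\end{smallmatrix}\right)$ if $S$ meets $I_0$, and $\left(\begin{smallmatrix}K_S&K_S\\K_S&K_S\end{smallmatrix}\right)$ otherwise. Multiplying on the right by $E$ gives $EK_S$ in the first case and $0$ in the second. So the range of $E$ is invariant, and the kernel matrix acts on it as the stated sum.
\end{proof}

\section{Classification of Gaussian processes}

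For an invertible matrix $A$, let $\kappa$ be a given upper bound on $\max(\|A\|_1,\|A\|_\infty)\,\|A^{-1}\|$. If $A$ has at most $r$ nonzeros per row and column, this quantity is within a factor $\sqrt r$ of the usual condition number.

\begin{definition}[Universal Class]
A class of kernels is universal if the following holds for all constants $\alpha\ge1$ and $\beta\ge0$. Suppose kernel solves in the class, with $q=O(\log n)$ and $\lambda\le1$, take $\tO(n^\alpha\lambda^{-\beta})$ time. Then for every invertible $A$ with $s$ nonzeros and every $v$, we can find $z$ with $\|Az-v\|\le\epsilon\|v\|$ in $\tO(s^\alpha\kappa^{2\beta})$ time.
\end{definition}

Now let each point have $d$ coordinates of $p$ bits, so $q=dp$. We fix $d$, and the precision $p$ is part of the input. A set of coordinates stands for the set of all their bits.

\begin{theorem}[Classification]\label{thm:class}
Fix a nonempty family $\F$ of nonempty subsets of $[d]$, and let $k=\sum_{S\in\F}w_Sk_S$.
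\begin{enumerate}
\item[(a)] Let the weights be part of the input. If $\F$ has width at most two, a kernel solve takes $\tO(nq)$ time. Otherwise the class is universal.
\item[(b)] Fix any positive weights. If $\F$ has at most two maximal sets, a kernel solve takes $\tO(nq)$ time. Otherwise the class is universal.
\end{enumerate}
In the easy cases, Proposition~\ref{prop:gp} holds with $\mathcal T=\tO((n+m)q)$.
\end{theorem}

\begin{proof}
The algorithms are Theorem~\ref{thm:two}, with Dilworth's theorem, and Theorem~\ref{thm:max}.

For universality, scale $A$ so that $\max(\|A\|_1,\|A\|_\infty)=1$. Then $\kappa^{-2}I\preceq AA^\top\preceq I$. Let $b=\lceil\log_4(2\kappa\sqrt s)\rceil$, and round the entries toward zero to multiples of $4^{-b}$. The result $\hat A$ has $\|A-\hat A\|\le1/(2\kappa)$. So $\frac12\|A^\top z\|\le\|\hat A^\top z\|\le\frac32\|A^\top z\|$ for all $z$, and
\begin{equation}\label{eq:round}
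\hat A\hat A^\top+\lambda I\approx_4AA^\top\quad\text{whenever }\lambda\le\kappa^{-2}.
\end{equation}
Apply Theorem~\ref{thm:sim} to $\hat A$ to get $n_0=O(sb)$ triples.

Choose three pairwise incomparable sets $S_1,S_2,S_3\in\F$, and in case (b) choose them to be maximal. Let $p=6\lceil\log_2n_0\rceil+|\F|$. In every coordinate, reserve one bit for each member of $\F$ and set it to zero. Each $S_a\setminus S_c$ contains a whole coordinate, so Lemma~\ref{lem:enc} encodes the triples in the unreserved bits.

In case (a), give $S_1,S_2,S_3$ weight $1/3$ each. In case (b), take each other $S\in\F$ in turn. Apply Lemma~\ref{lem:cancel}, with $I_0$ consisting of the bits reserved for $S$ in the coordinates outside $S$. The set $S$ misses $I_0$. Each $S_a$ meets $I_0$, because $S_a\not\subseteq S$ by maximality. So exactly $S_1,S_2,S_3$ survive all the cancellations, and the number of points grows by at most $2^{|\F|}$.

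In both cases we have $n=O(sb)$ points whose kernel matrix $K$ simulates $\sum_aw_{S_a}K_a$ with distortion $1$. That sum is within a constant factor of $K_1+K_2+K_3$. Let $E$ be the composed isometry, and take $\lambda=\kappa^{-2}$. By \eqref{eq:round},
\[
E^\top(K+\lambda I)^{-1}E\approx_{O(b^2)}(AA^\top)^{-1}.
\]
By Fact~\ref{f:rich}, polylogarithmically many kernel solves and products with $A$ and $A^\top$ suffice to approximate $z=A^\top(AA^\top)^{-1}v$. Each kernel solve takes $\tO(s^\alpha\kappa^{2\beta})$ time.
\end{proof}

The bound \eqref{eq:base} has $\alpha=1$ and $\beta=1/2$. Under the reduction it becomes $\tO(s\kappa)$, the run time of conjugate gradients on the normal equations. So in a universal class, achieving $\alpha=1$ with $\beta<1/2$ would improve that run time by a power of the condition number, for all matrices with polylogarithmically many nonzeros per row and column.

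The particular value $\lambda=1/n$ is also covered. If $A$ is $N\times N$, then $n\ge N$, so \eqref{eq:round} allows this value whenever $\kappa\le\sqrt N$. An $\tO(n^{\alpha})$ algorithm at $\lambda=1/n$, with $1\le\alpha<3/2$, would solve all such systems with $\tO(N)$ nonzeros in $\tO(N^\alpha)$ time.

For $\beta=0$, the reduction has a converse. The sparse matrix $\left(\begin{smallmatrix}\sqrt\lambda I&\Phi\\ \Phi^\top&-\sqrt\lambda I\end{smallmatrix}\right)$ has singular values in $[\sqrt\lambda,\sqrt{\lambda+n}]$, and the first block of its inverse is $\sqrt\lambda(K+\lambda I)^{-1}$. So a universal class admits $\tO(n^\alpha)$ kernel solves if and only if general sparse systems can be solved in $\tO(s^\alpha)$ time.

\section{Related Work}

Cohen et al.\ \cite{cohen} solve the case of one tree exactly. Davies and Ghahramani \cite{davies} use sums of partition kernels with conjugate gradients, and Zou and Ding \cite{zou} accelerate backfitting for additive GPs. In these iterative methods each step is cheap, and the number of steps depends on the spectrum or the design.

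The kernel $\sum_Sw_Sk_S$ is the covariance of a random effects model. For two crossed factors, the sign change that produces a graph Laplacian is known \cite{correia,jochmans}, and Correia \cite{correia} proposed Laplacian solvers for fixed effects regression. Theorem~\ref{thm:two} extends that observation to two hierarchies of arbitrary depth. Ghosh et al.\ \cite{ghosh} and Pandolfi et al.\ \cite{pandolfi} prove linear cost for iterative methods on crossed designs under randomness or connectivity assumptions, and the latter report difficulty with nested factors. Our bounds hold for every design. We know of no earlier version of Theorem~\ref{thm:max} or Theorem~\ref{thm:class}.

Kyng and Zhang \cite{kz} showed that slight generalizations of Laplacians are as hard as general linear systems, and our notion of universality follows theirs. The closest result is that of Ding et al.\ \cite{ding} for boundary operators of two-dimensional simplicial complexes. Up to signs, $B_4^\top$ is such an operator, with our triples as its triangles. Those reductions allow the condition number to grow by a polynomial in the size of the system, so they do not locate the threshold $\beta=1/2$. Theorem~\ref{thm:sim} loses $O(b^2)$ at every $\lambda$ and uses no weights. Leditto \cite{leditto} adapts the construction of \cite{ding} to systems arising from quantum circuits, which also requires better control of conditioning. De Loera and Onn \cite{deloera} proved a related universality theorem for linear programs over three-way tables.

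Splitting equations into three-variable pieces is folklore. The trees in Step 1 combine the digit trees of Knuth and Yao \cite{knuth} with the norm-preserving trees used in quantum state preparation \cite{kp}. Encoding a circuit as a well-conditioned system $I-\Gamma$ appears in \cite{hhl}. For general systems, the dependence of conjugate gradients on $\kappa$ is optimal among matrix-vector algorithms \cite{dem}. When $\kappa$ is large, Kelner \cite{kelner} solves $N\times N$ systems in $\tO(sN)$ bit operations.

\section{Discussion}

We have shown that one binary tree kernel can be added to another at polylogarithmic extra cost, and that the sum can learn functions an ensemble cannot. An equally fast algorithm for three trees would solve all sparse linear systems in nearly linear time. This suggests using pairs of trees as the members of an ensemble. It also suggests that many trees can be added when their shared last level keeps a substantial weight, by Theorem~\ref{thm:max} with $S_1=S_2=[q]$.

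Our classification treats weights that are free and weights that are fixed. We have not classified weights that shrink with $n$ at prescribed, different rates. Whether the algorithms are competitive in practice also remains to be tested.

\appendix

\section{Regression from kernel solves}\label{app:gp}

We prove Proposition~\ref{prop:gp} using pathwise sampling \cite{wilson}, random projection \cite{ss}, and trace estimation \cite{hutch}. It suffices to obtain each error bound up to a constant factor. Build the features of the training and test points together, so that $K=\Phi\Phi^\top$ and $K_{X'X}=\Phi'\Phi^\top$. A product with either matrix takes $O(\mathcal T)$ time.

\emph{Means.} Since $\|K_{xX}\|\le\sqrt n$, one kernel solve to accuracy $\epsilon/\sqrt n$ suffices.

\emph{Variances.} Draw independent $\theta\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,\lambda I)$, and let
\[
\zeta=\Phi'\theta-K_{X'X}(K+\lambda I)^{-1}(\Phi\theta+\xi).
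\]
Then $\zeta_x\sim\mathcal N(0,\sigma_x^2-\lambda)$. By the chi-squared tail bound, the average of $\zeta_x^2$ over $O(\epsilon^{-2}\log(m/\delta))$ draws is within a factor $1\pm\epsilon$ of this variance for all $x\in X'$. Computing each $\zeta_x$ to within $\epsilon\sqrt\lambda$ changes the root mean square by at most $\epsilon\sqrt\lambda\le\epsilon\sigma_x$. So adding $\lambda$ to the average gives $(1\pm O(\epsilon))\sigma_x^2$.

\emph{Likelihood.} The quadratic term takes one kernel solve. For the determinant, let $t_j=2^j\lambda$, and let $h\ge1$ be least with $t_h\ge n/\epsilon$. Since $\tr K=n$, we have $0\le\log|K+t_hI|-n\log t_h\le\epsilon$. Put $H_j=t_j(K+2t_jI)^{-1}$. Then $0\preceq H_j\preceq I/2$ and $I-H_j=(K+t_jI)(K+t_{j+1}I)^{-1}$. Telescoping gives
\[
\log|K+\lambda I|=\log|K+t_hI|-\tr F,\qquad F=\sum_{j=0}^{h-1}\sum_{l\ge1}H_j^l/l,\qquad 0\preceq F\preceq hI .
\]
Truncating at $l=\lceil\log_2(nh/\epsilon)\rceil$ changes the trace by at most $\epsilon$. The truncated matrix can be applied with polylogarithmically many kernel solves, and errors are not amplified by the powers because $\|H_j\|\le1/2$. For a standard Gaussian vector $\xi$, the estimate $\xi^\top F\xi$ has mean $\tr F$ and variance at most $2nh^2$. A median of means over $O(h^2\epsilon^{-2}\log(1/\delta))$ draws has error at most $\epsilon\sqrt n$. \qed

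\section{Ensembles and sums}\label{app:ens}

We prove Proposition~\ref{prop:ens}. Let $M=2^p$ with $p\ge2$, and let $n=M^2/8$. Points are pairs $x=(a,b)\in\B^p\times\B^p$. Let $C_{ij}$ be the set of points where $a$ has parity $i$ and $b$ has parity $j$, so $|C_{ij}|=2n$. Inputs are uniform on $C_{00}\cup C_{10}\cup C_{01}$, and the target is $f=i+j$ on $C_{ij}$.

\emph{Ensembles.} Let $\mu$ be the predictive mean of one tree, and let $\bar\mu_{ij}$ be its average on $C_{ij}$. By Proposition~\ref{prop:infl}, $\mu$ takes values in $[0,1]$. Suppose the last bit in its order belongs to $a$; the other case is symmetric. Flipping that bit pairs $C_{00}$ with $C_{10}$. If neither point of a pair is a training point, they have the same vector $K_{xX}$, and so the same prediction. At most half the pairs contain a training point, so $\bar\mu_{10}-\bar\mu_{00}\le1/2$. Also $\bar\mu_{01}-\bar\mu_{00}\le1$. Thus
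\[
\bar\mu_{10}+\bar\mu_{01}-2\bar\mu_{00}\le3/2 .
\]
This inequality survives convex combinations, while the same expression for $f$ equals $2$. So the average errors $e_{ij}$ of an ensemble satisfy $e_{10}+e_{01}-2e_{00}\ge1/2$. By Jensen's inequality and Cauchy--Schwarz, its mean squared error is at least $\frac13(e_{10}^2+e_{01}^2+e_{00}^2)\ge\frac13\cdot\frac1{24}=\frac1{72}$.

\emph{Two trees.} Let $k=\frac12[\![a=a']\!]+\frac12[\![b=b']\!]$ and $\lambda=1/n$. Draw $n+1$ points. By exchangeability, the expected test error from $n$ samples equals the expected average leave-one-out error on these points.

Let $H=K(K+\lambda I)^{-1}$ and $r=y-Hy$. The leave-one-out residual at point $j$ is $r_j/(1-H_{jj})$. The function $f$ has feature coefficients of squared norm $2M$, so \eqref{eq:ridge} gives $\|r\|^2\le2\lambda M$. Since $\tr H\le\operatorname{rank}K\le2M$, at most $4M$ points have $H_{jj}>1/2$. Each of these has squared error at most $1$ after clipping. Clipping never increases an error, so the other points contribute at most $4\|r\|^2\le8M$ in total. The expected error is therefore at most $12M/(n+1)\le34/\sqrt n$. \qed

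\end{document}
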